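\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,esint,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norme}[1]{\left\lVert#1\right\rVert}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{op}[theo]{Open question}
\numberwithin{equation}{section}

\title{A boundary obstruction to nonnegative null-controllability\\ of a nonlocal heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

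\begin{document}
\maketitle

\begin{abstract}
We consider an internally controlled Dirichlet heat equation with a Lipschitz reaction term that depends on the state and on its spatial mean. Hern\'andez-Santamar\'ia and Le Balc'h asked whether such an equation can be steered to zero with a nonnegative state, possibly after a minimal time. When the mean acts as a sink, the maximum principle fails. We prove that the answer is still negative, for every time and every positive initial datum, as soon as one boundary point lies outside the closure of the control region. More precisely, a nonnegative trajectory starting from such a datum stays above $\exp(-Ce^{\gamma t})$ in $L^1$ for every $\gamma>\max(\gamma_*,0)$, where $\gamma_*$ is given explicitly by the principal curvatures of the uncontrolled boundary. If this part of the boundary has a point of positive mean curvature, the decay rate is bounded by a fixed constant. For a class of sinks, and when the uncontrolled region is a collar around a smooth convex obstacle with nonvanishing mean curvature, we construct trajectories showing that $\gamma_*$ is optimal. Finally, for a linear sink and Neumann conditions on a smooth domain, nonnegative extinction is possible from small perturbations of a positive constant. If the perturbation has size $\eps$ and a fixed profile that is nonconstant outside the control region, the minimal time is of order $1/|\log\eps|$.
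\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

Heat equations with integral terms describe populations whose growth depends on their total size. Their null-controllability has been studied in \cite{FCLZ16,LZ18} for analytic kernels, in \cite{MT18} in one dimension, and in \cite{HSLB} for semilinear terms involving the spatial mean. See \cite{Oli26,CCEM26} for recent developments. These results put no restriction on the sign of the state, although a density ought to be nonnegative. In \cite[Section 1.2]{HSLB}, Hern\'andez-Santamar\'ia and Le Balc'h ask whether their null-controllability theorem can be obtained with a nonnegative state, and suggest that a minimal time may appear, as in \cite{LTZ17}. We answer this question and determine, in a class of geometries, the optimal decay exponent allowed by the constraint.

\subsection{Problem formulation and main results}

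Let $N\geq1$, let $\Omega\subset\R^N$ be a bounded connected open set of class $C^2$, and let $\omega\subset\Omega$ be open and nonempty. We write $U=\Omega\setminus\overline\omega$ for the uncontrolled region and $\fint$ for the mean over $\Omega$. The control system is
\begin{equation}\label{eq:main}
\begin{cases}
\partial_t y-\Delta y=f\left(y,\fint y\right)+h1_\omega&\text{in }(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
y(0,\cdot)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
Unless stated otherwise, $f:\R^2\to\R$ is $L$-Lipschitz and $f(0,0)=0$. For $y_0\in H^1_0(\Omega)$ and $h\in L^2((0,T)\times\omega)$, there is then a unique solution in
\[
X_T=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega)).
\]
Theorem 1.1 of \cite{HSLB} states that, for $N\leq3$, equation \eqref{eq:main} is locally null-controllable in every time when
\begin{equation}\label{eq:f}
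f(u,v)=au+bv+g_1(u,v)u^2+g_2(u)uv,\qquad g_1\in W^{1,\infty}(\R^2),\quad g_2\in W^{1,\infty}(\R),
\end{equation}
and $g_1,g_2$ tend to zero at infinity.

If $b\geq0$, the strong maximum principle in $U$ already prevents a positive datum from reaching zero through nonnegative states. The case of interest is $b<0$. The control can then increase the mean by adding mass in $\omega$, and so create an arbitrarily strong sink in the whole domain. This does produce nonnegative extinction if the boundary condition is of Neumann type, or if $\omega$ covers the boundary (Theorem \ref{th:neumann} and Section \ref{sec:examples}). Our first result shows that one uncontrolled point of a Dirichlet boundary is enough to prevent it.

\begin{theo}\label{th:noextinction}
Assume that $\partial\Omega\not\subset\overline\omega$. Let $T>0$ and let $y\in X_T$ solve \eqref{eq:main}, with $y\geq0$ in $(0,T)\times U$ and $y(T,\cdot)=0$ in $U$. Then $y=0$ in $[0,T]\times U$, and $f(0,\fint y(t))=0$ for all $t\in[0,T]$.
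\end{theo}

In particular, if $f$ has the form \eqref{eq:f} with $b\neq0$, the only nonnegative trajectory that reaches zero is $y\equiv0$. For $N\leq3$ this holds for every $f$ of that form, Lipschitz or not (Section \ref{sec:nonlin}).

The quantitative version involves the geometry of the boundary. Let $\nu$ be the \emph{inner} unit normal. Let $\kappa_1(p),\dots,\kappa_{N-1}(p)$ be the principal curvatures at $p\in\partial\Omega$, that is, the eigenvalues of $-D\nu(p)$. They are positive when $\Omega$ is a ball. Set
\[
J(p,s)=\prod_{i=1}^{N-1}\big(1-s\kappa_i(p)\big),
\]
with $J=1$ if $N=1$. We call a pair $(p,\ell)\in\partial\Omega\times(0,\infty)$ \emph{free} if
\[
p\notin\overline\omega,\qquad p+s\nu(p)\in U\ \text{ for }0<s\leq\ell,\qquad \ell\kappa_i(p)<1\ \text{ for all }i.
\]
Free pairs exist exactly when $\partial\Omega\not\subset\overline\omega$. We then define
\begin{equation}\label{eq:gammastar}
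\gamma_*=\inf_{(p,\ell)\ \text{free}}\ \frac{4\log J(p,\ell)}{\ell^2}\in[-\infty,+\infty).
\end{equation}
With $y^-=\max(-y,0)$, the following quantity measures both the distance to the target and the violation of the constraint:
\[
\mathcal D(T,h)=\norme{y(T,\cdot)}_{L^1(U)}+\norme{y^-}_{L^\infty((0,T)\times U)}\in[0,+\infty].
\]

\begin{theo}\label{th:lower}
Assume that $\partial\Omega\not\subset\overline\omega$, and let $y_0\in H^1_0(\Omega)$ be positive almost everywhere.
\begin{enumerate}
\item[(i)] For every $\gamma>\max(\gamma_*,0)$ there is $C=C(\Omega,\omega,L,\gamma,y_0)$ such that, for all $T>0$ and all $h\in L^2((0,T)\times\omega)$,
\[
\mathcal D(T,h)\geq\exp\left(-Ce^{\gamma T}\right).
\]
\item[(ii)] If $\gamma_*<0$, there are $\Lambda=\Lambda(\Omega,\omega,L)>0$ and $c=c(\Omega,\omega,L,y_0)>0$ such that, for all $T>0$ and all $h\in L^2((0,T)\times\omega)$,
\[
\mathcal D(T,h)\geq ce^{-\Lambda T}.
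\]
\end{enumerate}
\end{theo}

\begin{rmk}
We point out three consequences.
\begin{itemize}
\item Since $J(p,\ell)=1-\ell\sum_i\kappa_i(p)+O(\ell^2)$, case (ii) applies whenever some $p\in\partial\Omega\setminus\overline\omega$ has positive mean curvature. This is always so if $N\geq2$ and $\omega\subset\subset\Omega$: take a point of $\partial\Omega$ farthest from the origin.
\item In case (ii), every null control in time $T$ makes the essential infimum of the state at most $-ce^{-\Lambda T}$. Null-controllability under the relaxed constraint $y\geq-\eta$ thus requires $T\geq\Lambda^{-1}\log(c/\eta)$.
\item In case (ii), no nonnegative trajectory starting from a positive datum decays at a rate larger than $\Lambda$, however large the control is. Such a universal rate does not exist for $N=1$ (Section \ref{sec:examples}).
\end{itemize}
\end{rmk}

The free solution for $f=0$ shows that the exponential form of (ii) cannot be improved. The next result shows that the double exponential in (i) really occurs, and that the constant \eqref{eq:gammastar} cannot be lowered.

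Let $N\geq2$ and $\ell>0$. Let $K$ be a compact convex set with nonempty interior, whose boundary is $C^\infty$ and has nowhere vanishing mean curvature. Let $D$ be a bounded connected open set of class $C^2$ containing $\{\operatorname{dist}(\cdot,K)\leq\ell\}$. Take
\begin{equation}\label{eq:obstacle}
\Omega=D\setminus K,\qquad\omega=\{x\in D\ ;\ \operatorname{dist}(x,K)>\ell\}.
\end{equation}
The free pairs are the $(p,s)$ with $p\in\partial K$ and $0<s<\ell$. On $\partial K$ we have $\kappa_i\leq0$, so $\log J(p,\cdot)$ is nonnegative and concave, and it vanishes at $0$. Hence $s^{-2}\log J(p,s)$ is nonincreasing in $s$, and
\[
\gamma_*=\frac4{\ell^2}\min_{p\in\partial K}\sum_{i=1}^{N-1}\log\big(1+\ell|\kappa_i(p)|\big)>0.
\]
If $K$ is a ball of radius $R$, then $\gamma_*=4(N-1)\ell^{-2}\log(1+\ell/R)$.

\begin{theo}\label{th:sharp}
Let $\Omega,\omega$ be given by \eqref{eq:obstacle}, and let $f$ be Lipschitz and of the form \eqref{eq:f} with $b<0$. For every $\gamma\in(0,\gamma_*)$, there exist a positive datum $y_0$, arbitrarily small in $H^1_0(\Omega)$, and a control $h\in L^2_{\rm loc}([0,\infty);L^2(\omega))$ such that
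\[
0<y(t,x)\leq\exp\left(-e^{\gamma t}\right)\qquad\text{for all }t\geq0,\ x\in\Omega.
\]
\end{theo}

The finite minimal time anticipated in \cite{HSLB} does appear for Neumann conditions. Consider
\begin{equation}\label{eq:neumann}
\begin{cases}
\partial_t y-\Delta y=ay+b\fint y+h1_\omega&\text{in }(0,T)\times\Omega,\\
\partial_\nu y=0&\text{on }(0,T)\times\partial\Omega,\\
y(0,\cdot)=1+\eps\zeta&\text{in }\Omega.
\end{cases}
\end{equation}
Let $T_{\min}(\eps)$ be the infimum of the times $T$ for which some $h\in L^2((0,T)\times\omega)$ gives $y\geq0$ and $y(T,\cdot)=0$.

\begin{theo}\label{th:neumann}
Let $\Omega$ be of class $C^\infty$, $U\neq\emptyset$, $a\in\R$ and $b<0$. Let $\zeta\in C^1(\overline\Omega)$ be nonconstant on $U$. There are $c,C>0$ such that, for all sufficiently small $\eps>0$,
\[
\frac c{|\log\eps|}\leq T_{\min}(\eps)\leq\frac C{|\log\eps|}.
\]
\end{theo}

\subsection{Strategy of the proof and bibliographical comments}

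Controllability under positivity constraints was developed in \cite{LTZ17} for the heat equation and in \cite{PZ18} for semilinear equations. The paper \cite{NC25} treats a nonlocal equation with a constraint on the control. The closest results to ours are those of Lissy and Moreau \cite{LM21} on linear systems. They prove that the minimal time is positive, and they obtain large-time controllability with $y\geq-\eta$, or in some cases $y\geq0$, when the free dynamics preserves positivity. Their Remark 2.9 singles out Dirichlet conditions as a difficulty. These works do not decide whether a nonlocal sink can produce extinction, and we know of no earlier bound in which the curvature governs the decay.

In $U$, equation \eqref{eq:main} takes the form
\begin{equation}\label{eq:linear}
\partial_ty-\Delta y=V(t,x)y+g(t),\qquad|V|\leq L,\qquad g(t)=f\left(0,\textstyle\fint y(t)\right).
\end{equation}
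We treat $g$ as arbitrary and remove it by using test functions of mean zero. For example, if $N=1$, $V=0$, $y(t,0)=0$ and $(0,2\pi/k)\subset U$, then
\[
\frac{d}{dt}\left(-e^{k^2t}\int_0^{2\pi/k}y(t,x)\sin(kx)\,dx\right)=ke^{k^2t}\,y(t,2\pi/k),
\]
and the right-hand side is nonnegative when $y\geq0$. This identity reflects the fact that $1-\cos x$, which solves $-u''=u-1$ on the half-line, touches zero at interior points. That profile is familiar from half-space problems \cite{BCN97,FS13}.

Curvature and potentials destroy the identity. To see what should replace it, suppose that $y$ decays at the rate $k(t)^2=k_0^2e^{\gamma t}$. Geometric optics suggests that $y(t,p+s\nu(p))$ is roughly proportional to
\[
1-J(p,s)^{-1/2}e^{\gamma s^2/8}\cos(k(t)s).
\]
For large $k$, nonnegativity then requires $\gamma\leq4s^{-2}\log J(p,s)$. This computation is only a guide, and the proofs go as follows.
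\begin{itemize}
\item In Section \ref{sec:carleman} we prove an $L^1$ Carleman estimate for \eqref{eq:linear}, by constructing an oscillating subsolution of the adjoint equation with mean zero. Theorems \ref{th:noextinction} and \ref{th:lower} follow in Section \ref{sec:lower}. The idea of an $L^1$ Carleman estimate for nonnegative solutions comes from \cite{LB20}, where there is no unknown source. Exponential weights in time are classical in the study of maximal decay \cite{AN67}; see also \cite{KX26}. Those results use the equation on the whole domain, whereas we use it only in a thin tube.
\item In Section \ref{sec:sharp} we correct the above profile into an exact solution. We use a Gaussian weight in space, as in backward uniqueness theory \cite{ESS03}, the dilation multiplier for star-shaped obstacles \cite{Mor61}, and a fixed point on the source term as in \cite{LTT13,HSLB}.
\item Section \ref{sec:neumann} treats Neumann conditions.
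\end{itemize}

\section{An $L^1$ Carleman estimate with a spatially uniform source}\label{sec:carleman}

Throughout this section we fix a free pair $(p,\ell)$ and a real number $\gamma$ such that
\begin{equation}\label{eq:gamma}
\gamma>4\ell^{-2}\log J(p,\ell).
\end{equation}

\subsection{Preliminaries}

The first Dirichlet eigenpair $(\lambda,\phi)$ of a bounded connected open set is always normalized by $\phi>0$ and $\int\phi=1$. Recall that $\phi$ is bounded.

\begin{lem}\label{lem:eigen}
Let $(\lambda,\phi)$ be the first Dirichlet eigenpair of a bounded connected open set $\cO$. Every nonnegative $u\in H^2(\cO)$ satisfies $\int_\cO\phi\Delta u\geq-\lambda\int_\cO u\phi$.
\end{lem}

\begin{proof}
Testing the equation of $\phi$ with $\min(u,j\phi)\in H^1_0(\cO)$ gives
\[
\int_{\{u<j\phi\}}\nabla u\cdot\nabla\phi\leq\lambda\int_\cO\phi\min(u,j\phi).
\]
Let $j\to\infty$ and integrate by parts.
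\end{proof}

Consequently, if $u\geq0$ solves $\partial_tu-\Delta u=Vu$ in $(0,T)\times\cO$ with $|V|\leq L$, then
\begin{equation}\label{eq:backward}
\int_\cO u(t)\phi\leq e^{(\lambda+L)T}\int_\cO u(T)\phi\qquad\text{for }0\leq t\leq T.
\end{equation}

We next introduce coordinates around the free segment. The map $\Phi(q,s)=q+s\nu(q)$ is $C^1$ on $\partial\Omega\times\R$, with Jacobian $J(q,s)$. On $\{p\}\times[0,\ell]$ it is injective and $J>0$. Hence, for a small connected neighbourhood $\Gamma$ of $p$ in $\partial\Omega$ and a small $\delta>0$, it is a $C^1$ diffeomorphism from $\Gamma\times(-\delta,\ell)$ onto an open set $\cW$ with
\[
\overline\cW\cap\overline\omega=\emptyset,\qquad\cW\cap\partial\Omega=\Gamma,\qquad\cO:=\cW\cap\Omega=\Phi(\Gamma\times(0,\ell)).
\]
Define $d$ on $\cW$ by $d(\Phi(q,s))=s$. Then $\nabla d(\Phi(q,s))=\nu(q)$, so that
\[
d\in C^2(\cW),\qquad|\nabla d|=1,\qquad\Delta d=\partial_s\log J(q,s).
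\]
Until the end of Section \ref{sec:lower}, $\cO$ denotes this tube and $(\lambda,\phi)$ its first Dirichlet eigenpair. The boundary $\Gamma$ satisfies a uniform interior sphere condition. Hopf's lemma therefore gives, for each compact $S\subset\cW$,
\begin{equation}\label{eq:hopf}
d\leq C_S\,\phi\quad\text{in }S\cap\cO.
\end{equation}
Finally, we introduce the transport operator
\begin{equation}\label{eq:transport}
\cR_\gamma u=2\nabla d\cdot\nabla u+\left(\Delta d+\tfrac\gamma2d\right)u.
\end{equation}
Condition \eqref{eq:gamma} is used only in the following lemma.

\begin{lem}\label{lem:amplitude}
There exist an integer $n\geq3$, functions $A,E\in C_c^\infty(\cW)$ and a nonnegative $B\in C_c^\infty(\cO)$ such that
\begin{equation}\label{eq:amplitude}
E\geq B+\left|\cR_\gamma A+2\left(1-\tfrac1n\right)B\right|\ \text{ in }\cO,\qquad\int_\cO E<\int_\Gamma A.
\end{equation}
\end{lem}

\begin{proof}
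Set $w(s)=J(p,s)^{-1/2}e^{-\gamma s^2/8}$, so that
\[
2w'+\left(\partial_s\log J(p,s)+\tfrac\gamma2s\right)w=0,\qquad w(0)=1.
\]
Condition \eqref{eq:gamma} says that $J(p,\ell)w(\ell)<1$. Choose $s_1\in(0,\ell)$ such that $J(p,\cdot)w<1$ on $[s_1,\ell]$. Choose $\rho\in C_c^\infty((-\delta,\ell))$, equal to $1$ on $[0,s_1]$ and nonincreasing on $[0,\ell)$. For a nonnegative $\beta\in C^1_c(\Gamma)$ with $\int_\Gamma\beta=1$, define in the coordinates $(q,s)$
\[
A=\beta(q)w(s)\rho(s),\qquad B=-\beta(q)w(s)\rho'(s)1_{\{s>0\}}.
\]
Then $A\in C^1_c(\cW)$, $0\leq B\in C^1_c(\cO)$ and $\int_\Gamma A=1$. In $\cO$ we have
\[
\cR_\gamma A+2B=\beta w\rho\,\big(\partial_s\log J(q,s)-\partial_s\log J(p,s)\big).
\]
As the support of $\beta$ shrinks to $p$, it follows that
\[
\int_\cO\big(B+|\cR_\gamma A+2B|\big)\longrightarrow\int_{s_1}^\ell|\rho'(s)|w(s)J(p,s)\,ds<1.
\]
Fix $\beta$ for which the left-hand side is less than $\int_\Gamma A$. This strict inequality persists if we replace $2B$ by $2(1-1/n)B$ with $n$ large, and then mollify $A$ and $B$. The resulting integrand belongs to $C_c(\cW)$. Take for $E$ a smooth compactly supported majorant of it that is close enough in $L^1$.
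\end{proof}

\subsection{The Carleman estimate}

\begin{theo}\label{th:carleman}
There exist $\eps\in(0,1)$ and $C>0$, depending only on $\cO$, $\gamma$ and $L$, with the following property. Let $T>0$ and let $k\in C^1([0,T])$ satisfy
\begin{equation}\label{eq:k}
k\geq\frac1\eps,\qquad\left|\frac{2k'}k-\gamma\right|\leq\eps.
\end{equation}
Set $\alpha(t)=\int_0^tk^2$. Let $|V|\leq L$, $g\in L^2(0,T)$ and $\eta\geq0$. If $y\in X_T$ satisfies
\[
\partial_ty-\Delta y=Vy+g(t)\quad\text{and}\quad y\geq-\eta\qquad\text{in }(0,T)\times\cO,
\]
then
\begin{equation}\label{eq:carleman}
\int_0^T\!\!\int_\cO e^{\alpha}|y|\phi\leq\frac C{k(0)}\norme{y(0)}_{L^1(\cO)}+Ce^{\alpha(T)}\left(\norme{y(T)}_{L^1(\cO)}+\eta\right).
\end{equation}
\end{theo}

Note that $g$ does not appear in \eqref{eq:carleman}, and that nothing is assumed about the values of $y$ on $\partial\cO\setminus\Gamma$.

\begin{proof}
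Let $\cL=\partial_t+\Delta+k^2$. In this proof, all constants are independent of $T$, of $\eps\in(0,1)$ and of the function $k$ satisfying \eqref{eq:k}. For $u\in C_c^\infty(\cW)$ and a trigonometric polynomial $P$, direct differentiation gives
\begin{equation}\label{eq:formula}
\begin{split}
\cL\big[k^{-j}uP(kd)\big]={}&k^{2-j}u\,(P''+P)(kd)+k^{1-j}\left(\cR_\gamma u+\left(\tfrac{k'}k-\tfrac\gamma2\right)d\,u\right)P'(kd)\\
&+k^{-j}\left(\Delta u-j\tfrac{k'}ku\right)P(kd).
\end{split}
\end{equation}

\medskip\noindent\textit{Step 1. The principal part.}
Take $n,A,B,E$ from Lemma \ref{lem:amplitude}. The Fej\'er kernel
\[
\mathcal F_n(\theta)=1+2\sum_{j=1}^{n-1}\left(1-\tfrac jn\right)\cos(j\theta)
\]
is nonnegative. The function
\[
Q(\theta)=2\sum_{j=2}^{n-1}\frac{1-j/n}{1-j^2}\cos(j\theta)
\quad\text{solves}\quad Q''+Q=\mathcal F_n-1-2\left(1-\tfrac1n\right)\cos\theta.
\]
Define
\[
\psi_1=-k^{-1}A\sin(kd)+k^{-2}E\big(1-\cos(kd)\big)+k^{-2}BQ(kd).
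\]
Fix $\chi\in C_c^\infty(\cW;[0,1])$ equal to $1$ on the supports of $A$, $B$ and $E$. By \eqref{eq:formula} and \eqref{eq:k},
\[
\cL\psi_1=B\mathcal F_n(kd)+E-B-\left(\cR_\gamma A+2\left(1-\tfrac1n\right)B\right)\cos(kd)+O(\eps)\chi.
\]
The sum of the explicit terms is nonnegative by \eqref{eq:amplitude}. Since also $|\psi_1|\leq C\eps\chi$, there is $C_1$ such that
\begin{equation}\label{eq:psi1}
\cL\psi_1-L|\psi_1|\geq-C_1\eps\chi\quad\text{in }\cO.
\end{equation}

\medskip\noindent\textit{Step 2. Correction near the boundary.}
The error in \eqref{eq:psi1} does not vanish on $\Gamma$, so it cannot yet be compared with $\phi$. Let $\psi_2=k^{-2}\chi(1-\cos(kd))$. In $\cO$, both $|\sin(kd)|$ and $1-\cos(kd)$ are at most $kd$. Thus \eqref{eq:formula} and \eqref{eq:hopf} give
\[
\cL\psi_2-L|\psi_2|\geq\chi-Cd\,1_{\operatorname{supp}\chi}\geq\chi-C\phi.
\]
The function $\widetilde\psi=\psi_1+C_1\eps\psi_2$ is $C^2$ in $x$, has compact support in $\cW$ and vanishes on $\Gamma$. In $\cO$ it satisfies
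\begin{equation}\label{eq:psitilde}
\cL\widetilde\psi-L|\widetilde\psi|\geq-C\eps\phi,\qquad|\cL\widetilde\psi|\leq C,\qquad|\widetilde\psi|\leq C/k.
\end{equation}

\medskip\noindent\textit{Step 3. Correction of the mean.}
Put $\widetilde E=E+C_1\eps\chi$. We write $-kA\sin(kd)=A\nabla d\cdot\nabla\cos(kd)$ and integrate by parts, recalling that $\nabla d$ is the inner normal on $\Gamma$. This gives $\int_\cO\widetilde\psi=-k^{-2}I(k)$, where
\[
I(k)=\int_\Gamma A-\int_\cO\widetilde E+\int_\cO\big(\operatorname{div}(A\nabla d)+\widetilde E\big)\cos(kd)-\int_\cO BQ(kd).
\]
Both $I$ and $dI/dk$ are bounded. The last two integrals tend to zero as $k\to\infty$, uniformly in $\eps$, by the Riemann--Lebesgue lemma in the variable $s$. Hence, for small $\eps$ and all $k\geq1/\eps$,
\[
I(k)\geq c_1:=\frac12\left(\int_\Gamma A-\int_\cO E\right)>0.
\]
Set $\mu(t)=k(t)^{-2}I(k(t))$ and $\psi=\widetilde\psi+\mu\phi$. Since $|k'|\leq Ck$, we have
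\begin{equation}\label{eq:mu}
\int_\cO\psi=0,\qquad|\psi|\leq\frac Ck,\qquad c_1\leq k^2\mu\leq C,\qquad0<\mu\leq C\eps,\qquad|\mu'|\leq C\eps.
\end{equation}

\medskip\noindent\textit{Step 4. Conclusion.}
We multiply the equation by $e^\alpha\psi$ and integrate over $\cO$. The source $g$ disappears because $\psi$ has mean zero. No boundary term comes from $\widetilde\psi$, because $y$ and $\widetilde\psi$ both vanish on $\Gamma$. Therefore
\[
e^{-\alpha}\frac d{dt}\left(e^\alpha\int_\cO y\psi\right)=\int_\cO y\big(\cL\widetilde\psi+V\widetilde\psi\big)+(k^2\mu+\mu')\int_\cO y\phi+\mu\int_\cO\phi\,(\Delta y+Vy).
\]
Write $y=|y|-2y^-$, with $0\leq y^-\leq\eta$. We bound the first term by \eqref{eq:psitilde}, the second by \eqref{eq:mu}, and the third by Lemma \ref{lem:eigen} applied to $y+\eta$. We obtain
\[
e^{-\alpha}\frac d{dt}\left(e^\alpha\int_\cO y\psi\right)\geq(c_1-C\eps)\int_\cO|y|\phi-C\eta.
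\]
Fix $\eps$ so small that $C\eps\leq c_1/2$, and integrate in time. Since $|\psi|\leq C/k$ and $\int_0^Te^\alpha\leq e^{\alpha(T)}$, this yields \eqref{eq:carleman}.
\end{proof}

\section{Lack of null-controllability and lower bounds}\label{sec:lower}

A solution of \eqref{eq:main} satisfies \eqref{eq:linear} in $U$, with $V=\big(f(y,\fint y)-f(0,\fint y)\big)/y$ where $y\neq0$, and $V=0$ elsewhere. So Theorem \ref{th:carleman} applies to it.

\begin{proof}[Proof of Theorem \ref{th:noextinction}]
Choose a free pair and $\gamma>0$ satisfying \eqref{eq:gamma}. We apply \eqref{eq:carleman} with $\eta=0$ and $k(t)=k_0e^{\gamma t/2}$, where $k_0\geq1/\eps$. As $y(T)=0$ in $\cO$ and $\alpha\geq0$,
\[
\int_0^T\!\!\int_\cO y\phi\leq\frac C{k_0}\norme{y_0}_{L^1(\cO)}.
\]
Letting $k_0\to\infty$ shows that $y=0$ in $(0,T)\times\cO$. Equation \eqref{eq:linear} then forces $g=0$, and this holds for every $t$ because $g$ is continuous. Finally, \eqref{eq:backward} applied on each ball with closure in $U$ gives $y=0$ in $[0,T]\times U$.
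\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
In case (i), choose a free pair such that \eqref{eq:gamma} holds for the given $\gamma$. In case (ii), choose a free pair with $J(p,\ell)<1$ and take $\gamma=0$. In both cases, the tube $\cO$ and the constants $\eps,C$ of Theorem \ref{th:carleman} do not depend on $y_0$.

The datum $y_0$ is positive and has zero trace on $\Gamma$, so it is not constant in $\cO$. Hence there is $\xi\in C_c^\infty(\cO)$ with $\int\xi=0$ and $\int y_0\xi=1$. Testing \eqref{eq:linear} with $\xi$ gives
\[
1=\int_\cO y(T)\xi-\int_0^T\!\!\int_\cO y\,(\Delta\xi+V\xi)\leq C_0\left(\norme{y(T)}_{L^1(\cO)}+\int_0^T\!\!\int_\cO|y|\phi\right),
\]
where $C_0$ is independent of $T$ and $h$. We may assume that $\mathcal D(T,h)<\infty$. Then \eqref{eq:carleman}, with $\eta=\norme{y^-}_{L^\infty((0,T)\times U)}$, gives
\[
1\leq\frac{C_0C}{k(0)}\norme{y_0}_{L^1(\cO)}+C_0(1+C)e^{\alpha(T)}\mathcal D(T,h).
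\]
Fix $k_0\geq1/\eps$ such that $C_0C\norme{y_0}_{L^1(\cO)}\leq k_0/2$. For every $k$ satisfying \eqref{eq:k} with $k(0)\geq k_0$, we get $\mathcal D(T,h)\geq ce^{-\alpha(T)}$.

In case (i), take $k^2=k_0^2e^{\gamma t}$, so that $\alpha(T)\leq k_0^2e^{\gamma T}/\gamma$. In case (ii), take $k^2=\eps^{-2}+k_0^2e^{-\eps t}$. This satisfies \eqref{eq:k} with $\gamma=0$, and $\alpha(T)\leq\eps^{-2}T+k_0^2/\eps$. The result follows with $\Lambda=\eps^{-2}$.
\end{proof}

\section{Nonnegative trajectories with doubly exponential decay}\label{sec:sharp}

We now prove Theorem \ref{th:sharp}. We may assume that $0\in K$. Let $d=\operatorname{dist}(\cdot,K)$. Since $K$ is smooth and convex, $(q,s)\mapsto q+s\nu(q)$ is a smooth diffeomorphism from $\partial K\times[0,\infty)$ onto the closure of $\R^N\setminus K$. In these coordinates, $d=s$ and $\Delta d=\partial_s\log J$.

Fix $\gamma\in(0,\gamma_*)$, and then $\ell_1>\ell$ so close to $\ell$ that
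\begin{equation}\label{eq:ell1}
\{d\leq\ell_1\}\subset D,\qquad\gamma<4\ell_1^{-2}\min_{q\in\partial K}\log J(q,\ell_1).
\end{equation}
For a large parameter $k_0$, set
\[
\cC=\{0<d<\ell_1\},\qquad k(t)=k_0e^{\gamma t/2},\qquad\cP=\partial_t-\Delta-k^2.
\]
We also put $\sigma=(N+4)/2$ and $\norme F_*=\norme{k^{\sigma+1}F}_{L^\infty((0,\infty)\times\cC)}$. In this section, $C$, $c_0$, $C_2$ and $C_3$ are independent of $k_0$, while $C'$ may depend on it.

\subsection{An approximate solution}

\begin{lem}\label{lem:wkb}
There is $c_0>0$ such that, for all large $k_0$, some $Y\in C^\infty([0,\infty)\times\overline\cC)$ satisfies
\[
Y=0\ \text{ on }\partial K,\qquad c_0d\leq Y\leq C,\qquad\norme{\cP Y+k^2}_*\leq C/k_0.
\]
\end{lem}

\begin{proof}
With the notation \eqref{eq:transport}, every smooth function $u(x)$ satisfies
\[
\cP\big[k^{-j}ue^{ikd}\big]=-e^{ikd}\left[ik^{1-j}\cR_{-\gamma}u+k^{-j}\left(\Delta u+\tfrac{j\gamma}2u\right)\right].
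\]
The function $A_0=J(q,s)^{-1/2}e^{\gamma s^2/8}$ solves $\cR_{-\gamma}A_0=0$ and equals $1$ on $\partial K$. Define $A_1,A_2,\dots\in C^\infty(\overline\cC;\mathbb C)$ by solving the following linear differential equations along the normals:
\[
\cR_{-\gamma}A_{j+1}=i\left(\Delta A_j+\tfrac{j\gamma}2A_j\right),\qquad A_{j+1}=0\ \text{ on }\partial K.
\]
Fix an integer $n\geq\sigma+2$ and set
\[
Y=1-\operatorname{Re}\Big(e^{ikd}\sum_{j=0}^nk^{-j}A_j\Big).
\]
Then $Y$ is bounded, vanishes on $\partial K$, and satisfies $|\cP Y+k^2|\leq Ck^{-n}$.

It remains to bound $Y$ from below. The function $\log A_0$ is convex in $s$ and vanishes at $s=0$. By \eqref{eq:ell1}, it is negative at $s=\ell_1$, uniformly in $q$. Hence $0<A_0\leq1-2c_0d$ in $\cC$ for some $c_0>0$. For $j\geq1$ we have $|A_j|\leq Cd$. Thus $Y\geq(2c_0-C/k_0)d$.
\end{proof}

\subsection{A right inverse in the collar}

\begin{lem}\label{lem:inverse}
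For all large $k_0$, there is a linear map $\cS$, defined on $\{F\ ;\ \norme F_*<\infty\}$, such that $w=\cS F$ belongs to $H^1(0,T;L^2(\cC))\cap L^2(0,T;H^2(\cC))$ for every $T$ and satisfies
\[
\cP w=F\ \text{ in }(0,\infty)\times\cC,\qquad w=0\ \text{ on }\partial K,\qquad|\nabla w(t,x)|\leq C_2\norme F_*\ \text{ for all }t\geq0,\ x\in\cC.
\]
In particular, $|w|\leq C_2\norme F_*\,d$.
\end{lem}

\begin{proof}
Let $\cG=\{0<d<\ell_1+1\}$, and extend $F$ by zero to $(-1,\infty)\times\cG$. Unlabelled norms and scalar products are those of $L^2((-1,\infty)\times\cG)$. Let $\mathcal T$ be the space of real functions in $C_c^\infty((-1,\infty)\times(\cG\cup\partial K))$ that vanish on $\partial K$. Set $\cL_\sigma=\partial_t+\Delta+k^2+\sigma\gamma/2$.

\medskip\noindent\textit{Step 1. An estimate for the adjoint operator.}
For $u\in\mathcal T$, put $v=e^{\gamma|x|^2/4}u$. Then $e^{\gamma|x|^2/4}\cL_\sigma u=M_1v+M_2v$, where
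\[
M_1v=\Delta v+\left(k^2+\tfrac{\sigma\gamma}2+\tfrac{\gamma^2}4|x|^2\right)v,\qquad M_2v=\partial_tv-\gamma x\cdot\nabla v-\tfrac{\gamma N}2v.
\]
Integrating by parts and using $(k^2)'=\gamma k^2$, we find
\[
\langle M_1v,M_2v\rangle=\gamma\norme{\nabla v}^2-\frac\gamma2\norme{kv}^2+\frac{\gamma^3}4\norme{|x|v}^2+\frac\gamma2\int_{-1}^\infty\!\int_{\partial K}(x\cdot\nu)|\partial_\nu v|^2.
\]
Here $\nu$ points out of the convex set $K$, which contains $0$, so $x\cdot\nu\geq0$. Testing $M_1v$ with $v$ also gives $\norme{\nabla v}^2\geq\norme{kv}^2-\norme{M_1v}\norme v$. Therefore
\[
\norme{M_1v+M_2v}^2\geq\norme{M_1v}^2-2\gamma\norme{M_1v}\norme v+\gamma\norme{kv}^2\geq\gamma\norme{kv}^2-\gamma^2\norme v^2.
\]
For large $k_0$, we conclude that $\norme u\leq C\norme{\cL_\sigma u}$ for all $u\in\mathcal T$.

\medskip\noindent\textit{Step 2. Construction of $w$.}
By the Riesz theorem, there is a unique $\widetilde w$ in the $L^2$ closure of $\cL_\sigma\mathcal T$ such that $-\langle\widetilde w,\cL_\sigma u\rangle=\langle k^\sigma F,u\rangle$ for all $u\in\mathcal T$. It depends linearly on $F$. The function $w=k^{-\sigma}\widetilde w$ satisfies
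\begin{equation}\label{eq:wL2}
\norme{k^\sigma w}\leq C\norme{k^\sigma F}\leq C\norme F_*.
\end{equation}
Since $(\partial_t+\Delta+k^2)(k^\sigma u)=k^\sigma\cL_\sigma u$, we also have
\[
-\langle w,(\partial_t+\Delta+k^2)u\rangle=\langle F,u\rangle\qquad\text{for all }u\in\mathcal T.
\]

\medskip\noindent\textit{Step 3. Regularity.}
Let $\chi\in C_c^\infty((-1,\infty)\times(\cG\cup\partial K))$. The last identity shows that $\chi w$ is the transposition solution of the Dirichlet heat problem in $\cG$, with zero initial datum and source
\[
\chi(F+k^2w)+w(\partial_t\chi+\Delta\chi)-2\operatorname{div}(w\nabla\chi)\in L^2_tH^{-1}_x.
\]
By uniqueness, $\chi w\in L^2_tH^1_{0,x}$. As $\chi$ is arbitrary, this source then lies in $L^2$, and $\chi w\in H^1_tL^2_x\cap L^2_tH^2_x$.

Now fix $t\geq0$ and $x\in\overline\cC$. Put $r=1/k(t)$ and $Z=(t-r^2,t)\times(B(x,r)\cap\cG)$. On $Z$ we have $1/2\leq rk\leq1$ if $k_0$ is large. After parabolic rescaling to unit size, the potential is thus bounded by $1$, and the boundary is uniformly smooth. The interior and boundary $W^{2,1}_p$ estimates \cite[Chapter IV]{LSU68}, with the Sobolev embedding, give
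\[
|\nabla w(t,x)|\leq C\left(r^{-(N+4)/2}\norme w_{L^2(Z)}+r\norme F_{L^\infty(Z)}\right).
\]
By \eqref{eq:wL2} and the choice of $\sigma$, this is at most $C_2\norme F_*$. Integration along the normals gives the bound on $|w|$.
\end{proof}

\subsection{Fixed-point argument and construction of the control}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Let $r_0=c_0/(2C_2)$. By Lemmas \ref{lem:wkb} and \ref{lem:inverse}, there is $C_3$ such that, for large $k_0$,
\begin{equation}\label{eq:margin}
\tfrac{c_0}2d\leq Y+\cS F\leq C_3\qquad\text{whenever }\norme F_*\leq r_0.
\end{equation}
Fix $k_0$ so large that, in addition, $F_0=-(\cP Y+k^2)$ satisfies $\norme{F_0}_*\leq r_0/2$, and $k_0^2\geq2\max(\gamma,|b|C_3)$. For a small $\delta>0$, define
\[
M(t)=\delta\exp\Big(at-\int_0^tk^2\Big),\qquad m(t)=\frac{k(t)^2M(t)}{|b|}.
\]
The function $m$ will be the mean of the trajectory. Since $\int_0^tk^2\geq2(e^{\gamma t}-1)$,
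\begin{equation}\label{eq:small}
k^{\sigma+1}(M+m)\leq C'\delta\exp(-e^{\gamma t}).
\end{equation}

\medskip\noindent\textit{Step 1. The equation in the collar.}
Let $R(u,v)=f(u,v)-au-bv$. By \eqref{eq:f}, $R(0,v)=0$, and
\[
|R(u,v)-R(u',v)|\leq C(|u|+|u'|+|v|)\,|u-u'|\qquad\text{for }|u|,|u'|,|v|\leq1.
\]
On the ball $\norme F_*\leq r_0$, consider
\[
\mathcal N(F)=F_0+M^{-1}R\big(M(Y+\cS F),m\big).
\]
For small $\delta$, estimates \eqref{eq:margin} and \eqref{eq:small} and Lemma \ref{lem:inverse} give
\[
\norme{\mathcal N(F)}_*\leq\tfrac{r_0}2+C'\delta,\qquad\|\mathcal N(F)-\mathcal N(\widetilde F)\|_*\leq C'\delta\|F-\widetilde F\|_*.
\]
So $\mathcal N$ is a contraction of this ball when $\delta$ is small. Let $F$ be its fixed point and $z=M(Y+\cS F)$. Then $z=0$ on $\partial K$, and in $(0,\infty)\times\cC$ we have $0<z\leq C_3M$ and
\[
\partial_tz-\Delta z-az=M\,\cP(Y+\cS F)=M(-k^2-F_0+F)=bm+R(z,m).
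\]
In other words, $\partial_tz-\Delta z=f(z,m)$.

\medskip\noindent\textit{Step 2. Adjustment of the mean.}
Choose $\chi\in C_c^\infty(\{d<\ell_1\};[0,1])$ equal to $1$ on $\{d\leq\ell\}$. Choose $\vartheta\in C^\infty(\R^N)$, positive in $\omega$ and zero elsewhere, with $\fint\vartheta=1$. Set
\[
y=\chi z+\left(m-\textstyle\fint\chi z\right)\vartheta.
\]
Since $\fint\chi z\leq C_3M\leq m/2$, the function $y$ is positive in $\Omega$. It belongs to $X_T$ for every $T$, has mean $m$, and equals $z$ outside $\omega$. Hence
\[
h:=\partial_ty-\Delta y-f\left(y,\textstyle\fint y\right)\in L^2_{\rm loc}([0,\infty);L^2(\Omega))
\]
vanishes almost everywhere outside $\omega$, and $y$ solves \eqref{eq:main} with this control. Finally, \eqref{eq:small} and the gradient bound of Lemma \ref{lem:inverse} give $y\leq C'\delta\exp(-e^{\gamma t})$ and $\norme{y(0)}_{H^1_0(\Omega)}\leq C'\delta$. It remains to take $\delta$ small.
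\end{proof}

\section{Minimal time for Neumann boundary conditions}\label{sec:neumann}

We use the classical cost estimate for the Neumann heat equation $\partial_tz-\Delta z=h1_\omega$ on a smooth domain. For $T\in(0,1]$, every $z_0\in L^2(\Omega)$ can be steered to zero in time $T$ with $\norme h_{L^\infty}\leq e^{C/T}\norme{z_0}_{L^2}$. See, for instance, \cite[Proposition 3.1]{LM21}, combined with the Sobolev embedding.

\begin{proof}[Proof of Theorem \ref{th:neumann}]
Replacing $y$ by $e^{-at}y$, we may assume that $a=0$.

\medskip\noindent\textit{Step 1. Upper bound.}
Let $T\leq1$. Let $z$ be a solution of the controlled heat equation, as above, with $z(0)=\eps\zeta$ and $z(T)=0$. By the maximum principle, $\norme z_{L^\infty}\leq\eps e^{C/T}$. Let $M$ solve
\[
M'=b\left(M+\textstyle\fint z\right),\qquad M(0)=1.
\]
Then $|M(t)-e^{bt}|\leq\norme z_{L^\infty}$. The function $y=M+z$ solves \eqref{eq:neumann} on $[0,T]$, and $y\geq e^b-2\eps e^{C/T}$. For $T=2C/|\log\eps|$ and small $\eps$, it is therefore positive, and $y(T)$ is the constant $M(T)$.

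Choose a nonnegative $\vartheta\in C_c^\infty(\omega)$ with mean $1$. Choose a smooth nonincreasing $\rho$, equal to $1$ near $T$ and to $0$ near $2T$. On $[T,2T]$, continue the trajectory by
\[
y(t,x)=M(T)e^{b(t-T)}\left(\rho(t)+b^{-1}\rho'(t)\vartheta(x)\right).
\]
This function is nonnegative because $b<0$. It satisfies $\partial_ty-\Delta y=b\fint y$ outside $\omega$, and it vanishes at time $2T$. Hence $T_{\min}(\eps)\leq4C/|\log\eps|$.

\medskip\noindent\textit{Step 2. Lower bound.}
Suppose that $y\geq0$ and $y(T)=0$, with $T\leq1$. The function
\[
u(t,x)=y(t,x)+|b|\int_0^t\fint y(s)\,ds
\]
is nonnegative and solves the heat equation in $U$. It starts from $1+\eps\zeta$, and $u(T)$ is a constant $\bar u\geq0$.

Choose $\xi_0,\xi_1\in C_c^\infty(U)$ with $\int\xi_0=1$, $\int\xi_1=0$ and $\int\zeta\xi_1=1$. Choose $\chi\in C_c^\infty(U)$ equal to $1$ near their supports. Applying \eqref{eq:backward} on finitely many balls gives $\int_{\operatorname{supp}\chi}u(t)\leq C\bar u$ for $0\leq t\leq T$.

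Let $G_t$ be the heat kernel of $\R^N$. For $\xi\in\{\xi_0,\xi_1\}$, set $q(t)=\chi\,(G_{T-t}*\xi)$. Since the support of $1-\chi$ is at a positive distance from that of $\xi$,
\[
|(\partial_t+\Delta)q|\leq Ce^{-c/T},\qquad\Big|\int q(0)-\int\xi\Big|\leq Ce^{-c/T},\qquad\norme{q(0)-\xi}_{L^1}\leq CT.
\]
Testing the equation of $u$ with $q$ therefore gives
\[
\Big|(\bar u-1)\int\xi-\eps\int\zeta\xi\Big|\leq C(1+\bar u)e^{-c/T}+C\eps T.
\]
Let $T\leq T_0$, with $T_0$ small and independent of $\eps\in(0,1)$. The choice $\xi=\xi_0$ yields $\bar u\leq C$. The choice $\xi=\xi_1$ then yields $\eps\leq Ce^{-c/T}$. Thus either $T>T_0$ or $T\geq c/\log(C/\eps)$, which proves the lower bound for small $\eps$.
\end{proof}

\section{Comments and open questions}

\subsection{Form of the nonlinearity}\label{sec:nonlin}

The form \eqref{eq:f} does not by itself make $f$ globally Lipschitz. For $N\leq3$, Theorem \ref{th:noextinction} nevertheless holds for every such $f$ and every solution $y\in X_T$. Indeed, $y\in C([0,T];H^1_0(\Omega))$, so \eqref{eq:linear} holds with $V\in L^\infty(0,T;L^6(\Omega))$ and with $g=b\fint y$ bounded. Since $6>N/2$, the local boundedness estimates of \cite[Chapter III, Section 8]{LSU68} apply. They show that $y$, and hence $V$, is bounded on $[t_0,T]\times S$ for every $t_0>0$ and every compact $S\subset\overline\Omega\setminus\overline\omega$. The proof of Section \ref{sec:lower} then applies on $[t_0,T]$, and we let $t_0\to0$.

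The source $g$ in Theorem \ref{th:carleman} is arbitrary. Hence Theorem \ref{th:lower} remains true, with the same constants, if $\fint y$ is replaced in \eqref{eq:main} by any function in $L^2(0,T)$, even by a second control. In particular, it applies to the Dirichlet version of the shadow system of \cite[Section 5.3]{HSLB}, uniformly in the relaxation parameter.

\subsection{The geometric assumptions}\label{sec:examples}

Let $f(u,v)=au+bv$ with $b<0$. Let $\vartheta$ be smooth, positive in $\omega$ and zero elsewhere, with mean $1$.

First, Theorem \ref{th:noextinction} fails if $\Omega\setminus\omega$ is a compact subset of $\Omega$. Take $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $\Omega\setminus\omega$, and an integer $j>\max(1,|b|T)$. Then
\[
y=e^{at}(T-t)^{j-1}\left[(T-t)\chi+\left(\frac j{|b|}-(T-t)\fint\chi\right)\vartheta\right]
\]
solves \eqref{eq:main} for some control. It is positive for $t<T$ and vanishes at time $T$.

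Secondly, Theorem \ref{th:lower}(ii) fails if $\gamma_*=0$ is allowed. Let $\Omega=(0,1)$ and let $\omega\subset\subset\Omega$ be an interval. Let $Y_k$ be smooth with values in $[0,2]$, equal to $1-\cos(kx)$ on the left of $\omega$ and to $1-\cos(k(1-x))$ on its right. For $k^2>2|b|$,
\[
y=e^{(a-k^2)t}\left[Y_k+\left(\frac{k^2}{|b|}-\fint Y_k\right)\vartheta\right]
\]
is a controlled trajectory that is positive almost everywhere. Its decay rate is arbitrarily large.

\subsection{Other geometries}

We have proved that $\gamma_*$ is optimal only in the geometry \eqref{eq:obstacle}, where the normals issued from the uncontrolled boundary do not cross. We have not decided the endpoint $\gamma=\gamma_*$. When normals cross in $U$, their oscillations may add up and impose a stronger restriction.

\begin{op}
For a general pair $(\Omega,\omega)$ with $\gamma_*>0$ and a linear sink, what is the supremum of the exponents $\gamma$ for which a positive controlled trajectory decays like $\exp(-e^{\gamma t})$?
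\end{op}

\begin{op}
For $\gamma_*<0$ and a linear sink, is the best rate $\Lambda$ in Theorem \ref{th:lower}(ii) determined by the nonnegative controlled trajectories of the form $e^{-\lambda t}Y(x)$?
\end{op}

\begin{thebibliography}{CCEM26}
\small
\bibitem[AN67]{AN67} S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20, 1967.
\bibitem[BCN97]{BCN97} H. Berestycki, L. Caffarelli and L. Nirenberg. Further qualitative properties for elliptic equations in unbounded domains. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 25, 1997.
\bibitem[CCEM26]{CCEM26} D. Cardona, S. E. Chorfi, F. Et-tahri and L. Maniar. Controllability of nonlocal partial differential equations. arXiv:2610.38933, 2026.
\bibitem[ES\v S03]{ESS03} L. Escauriaza, G. Seregin and V. \v Sver\'ak. Backward uniqueness for the heat operator in half-space. \emph{Algebra i Analiz} 15, 2003.
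\bibitem[FCLZ16]{FCLZ16} E. Fern\'andez-Cara, Q. L\"u and E. Zuazua. Null controllability of linear heat and wave equations with nonlocal spatial terms. \emph{SIAM J. Control Optim.} 54, 2016.
\bibitem[FS13]{FS13} A. Farina and N. Soave. Symmetry and uniqueness of nonnegative solutions of some problems in the halfspace. \emph{J. Math. Anal. Appl.} 403, 2013.
\bibitem[HSLB19]{HSLB} V. Hern\'andez-Santamar\'ia and K. Le Balc'h. Local null-controllability of a nonlocal semilinear heat equation. arXiv:1912.08710, 2019.
\bibitem[KX26]{KX26} I. Kukavica and Q. Xu. Quantitative decay for linear parabolic equations. arXiv:2609.30630, 2026.
\bibitem[LB20]{LB20} K. Le Balc'h. Global null-controllability and nonnegative-controllability of slightly superlinear heat equations. \emph{J. Math. Pures Appl.} 135, 2020.
\bibitem[LM21]{LM21} P. Lissy and C. Moreau. State-constrained controllability of linear reaction-diffusion systems. \emph{ESAIM Control Optim. Calc. Var.} 27, no. 70, 2021.
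\bibitem[LSU68]{LSU68} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.
\bibitem[LTT13]{LTT13} Y. Liu, T. Takahashi and M. Tucsnak. Single input controllability of a simplified fluid-structure interaction model. \emph{ESAIM Control Optim. Calc. Var.} 19, 2013.
\bibitem[LTZ17]{LTZ17} J. Loh\'eac, E. Tr\'elat and E. Zuazua. Minimal controllability time for the heat equation under unilateral state or control constraints. \emph{Math. Models Methods Appl. Sci.} 27, 2017.
\bibitem[LZ18]{LZ18} P. Lissy and E. Zuazua. Internal controllability for parabolic systems involving analytic non-local terms. \emph{Chin. Ann. Math. Ser. B} 39, 2018.
\bibitem[Mor61]{Mor61} C. S. Morawetz. The decay of solutions of the exterior initial-boundary value problem for the wave equation. \emph{Comm. Pure Appl. Math.} 14, 1961.
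\bibitem[MT18]{MT18} S. Micu and T. Takahashi. Local controllability to stationary trajectories of a Burgers equation with nonlocal viscosity. \emph{J. Differential Equations} 264, 2018.
\bibitem[NC25]{NC25} M. R. Nu\~nez-Ch\'avez. Controllability under positivity constraints for non-linear and non-local parabolic PDEs. \emph{Electron. J. Differential Equations}, no. 96, 2025.
\bibitem[Oli26]{Oli26} G. Olive. Compactness-uniqueness method for null controllability. arXiv:2611.14790, 2026.
\bibitem[PZ18]{PZ18} D. Pighin and E. Zuazua. Controllability under positivity constraints of semilinear heat equations. \emph{Math. Control Relat. Fields} 8, 2018.
\end{thebibliography}

\end{document}
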